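\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{Multi-Emphasis Temporal Difference Learning:\\ Linear Prediction Beyond the Square Root of the Visitation Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discerning temporal difference (TD) learning uses an emphasis function to decide which states a value estimate should fit. Suppose that the emphasis that matters is unknown during training and may overweight states by a factor $B$ relative to their visitation. Linear TD can then amplify the misspecification error by order $\sqrt B$, and no reward-independent emphasis prevents this. We show that the square root can be replaced by an arbitrarily high root in polynomial time. For each fixed $k$, a convex program on $\widetilde O(K^k)$ independent on-policy transitions, with bounded rewards and $K$ arbitrary features, returns an estimate whose $L^{2k}$ error is at most $3+2\sqrt{(2k-1)\gamma/(1-\gamma)}$ times that of the best linear fit, up to any fixed additive tolerance. Under all emphasis functions at once, this estimate loses only a further factor $B^{1/(2k)}$. For $k\le1/(1-\gamma)$, the order of the constant is optimal among estimators that see states only through their features. The exponent cannot be improved by efficient statistical query algorithms with sample parameter $K^s$, $s<k+1/2$. The upper bound extends to offline control in approximately linear MDPs with bounded concentrability.
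\end{abstract}

\section{Introduction}

With linear features, TD learning is accurate on average over the states that the policy visits \citep{tvr97}. This says little about rare states, which are often the important ones. \citet{ma} introduced discerning TD (DTD) partly to correct this visitation imbalance. DTD multiplies both the eligibility trace and the TD error by an emphasis function $f$, and its objective weights the squared error by $f^2$. That work leaves the choice of $f$ to the problem at hand, and asks how the approach should be used in control.

The difficulty is that the right emphasis is usually unknown when the value function is learned. In control, for instance, it is determined by a policy that has not been computed yet. One would like a single estimate that is accurate under every emphasis. Suppose that the features fit the value function to within $\eps$ at all states, and that an emphasis may overweight states by a factor $B$. The mean-square theory then gives an error of order $\sqrt B\,\eps$, however much data is available. This is the familiar square root of the concentrability coefficient. \citet{ack} showed that in regression it can be removed statistically, using a nonconvex min--max over pairs of candidate functions. For general linear features and noisy data, the efficient methods that we know of pay either $\sqrt B$ or the square root of the number of features \citep{lsw}.

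In this paper we show that polynomial time suffices to reduce $\sqrt B$ to any positive power of $B$. Our method, multi-emphasis TD or MTD($k$), is a batch method. It requires the DTD(0) update to be small for all emphasis functions that are polynomials of degree less than $k$ in the features, after a small correction to the predicted values. Because the emphasis enters the DTD update twice, these requirements reduce to one spectral-norm constraint.

Our main result, Theorem~\ref{thm:main}, is an oracle inequality in $L^{2k}$ whose factor depends only on $k$ and the discount. It assumes bounded rewards and independent on-policy transitions. It needs no model, no repeated visits to a state, no Bellman completeness and no condition on the features. To our knowledge it is the first polynomial-time guarantee of this kind for $k\ge2$, even for regression. We then give two lower bounds. Proposition~\ref{prop:constant} shows that the factor has the right order for feature-based estimators when $k\le 1/(1-\gamma)$. Theorem~\ref{thm:sq} shows that efficient statistical query algorithms cannot improve the exponent $1/(2k)$ at our sample size, and cannot remove the dependence on $B$ at any polynomial sample size. Finally, we apply the method to offline control.

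\section{Preliminaries}

\subsection{Notation}
We write $\|h\|_p$ for the $L^p$ norm under the state distribution $d$, and $|x|$ for the Euclidean norm. The average over a sample of size $n$ is $\E_n$, and $\|x\|_{n,p}=(\E_n|x_i|^p)^{1/p}$. For symmetric matrices, $\pm A\preceq W$ means $-W\preceq A\preceq W$. The pseudoinverse of $\Sigma$ is $\Sigma^+$, and $\one_G$ is the indicator of a set $G$.

\subsection{Problem Setting}
A fixed policy induces a Markov reward process on a measurable state space $\mathcal S$, with discount $\gamma\in[0,1)$ and a stationary distribution $d$. A \emph{transition} is a triple $(S,R,S')$ with $S\sim d$, so that $S'\sim d$ as well. Rewards are scaled to lie in $[0,1-\gamma]$. The value function then takes values in $[0,1]$ and satisfies
\begin{equation}\label{eq:bellman}
v(s)=\E[R+\gamma v(S')\mid S=s].
\end{equation}
The feature map $\phi:\mathcal S\to\R^K$ is any measurable function. Its misspecification in $L^p$ is
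\[
\eps_p=\min_{\theta\in\R^K}\|\phi^\top\theta-v\|_p ,\qquad\text{so that}\qquad \eps_p\le\eps_\infty\le1 .
\]
An \emph{emphasis function} is a bounded $f\ge0$ with $\E f^2(S)>0$. Its \emph{emphasized norm} and its \emph{imbalance} are
\[
\|h\|_{[f]}^2=\frac{\E[f^2(S)h^2(S)]}{\E f^2(S)},\qquad B(f)=\frac{\|f\|_\infty^2}{\E f^2(S)} .
\]
The first is the objective of \citet{ma}, normalized. The indicator of a set of states of probability $1/B$ has imbalance $B$.

The TD(0) fixed point has $L^2$ error at most $\eps_2/\sqrt{1-\gamma^2}$ \citep{tvr97,mpw}. Its error under $f$ is therefore at most $\sqrt{B(f)}$ times this quantity.

\section{Multi-Emphasis Temporal Difference Learning}

Training with a well-chosen emphasis does not remove the square root. For any reward-independent emphasis and any $\lambda$, the DTD($\lambda$) fixed point, when unique, is the image of $v$ under a linear projection onto the span of the features. The following form of a classical fact \citep{sobczyk} covers every such rule.

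\begin{proposition}\label{prop:fixed}
Let $B=4^m$ with $m\ge1$, and let $0<\eps\le(1-\gamma)/4$. There are a chain on $B$ states and a feature map with the following property. For every linear projection $\Pi$ onto the span of the features, there are rewards with $\eps_\infty\le\eps$ and an emphasis $f$ with $B(f)=B$ such that
\[
\|\Pi v-v\|_{[f]}\ge\tfrac12(\sqrt B-1)\,\eps .
\]
\end{proposition}

Proofs that do not follow their statements are in the Appendix.

Emphasizing large sampled TD errors does not work either, because the samples are noisy. With $\gamma=0$, a constant feature and Bernoulli($q$) rewards, the minimizer of $\E(R-\theta)^{2k}$ satisfies $(\theta/(1-\theta))^{2k-1}=q/(1-q)$. For $k\ge2$ it is in general wrong even though $\eps_\infty=0$. The adaptive emphasis of \citet{ma} uses the expected TD error instead, which is computed there from the true dynamics.

We use a different emphasis. Let $p=2k$, and let $\Delta$ be the difference between a candidate linear estimate and the best one. The emphasis $f=|\Delta|^{k-1}$ concentrates on the states where the candidate is wrong. By H\"older's inequality and stationarity,
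\[
\E\big[f^2(S)\,\Delta(S)\,(\Delta(S)-\gamma\Delta(S'))\big]\ge(1-\gamma)\|\Delta\|_p^p .
\]
Thus the DTD(0) update with this emphasis detects the $L^p$ error. We do not know $\Delta$, but we do know that $\Delta^{k-1}$ is a polynomial in the features. So we test all such polynomials.

Let $\psi(s)\in\R^M$ list the monomials of degree at most $k$ in $\phi(s)$, where $M=\binom{K+k}{k}$. For a bounded function $V$ and bounded features, stationarity gives
\begin{equation}\label{eq:matrix}
\E\big[(R+\gamma V(S')-V(S))\,\psi\psi^\top(S)\big]
=\E\big[(R+\gamma V(S'))\,\psi\psi^\top(S)-V(S')\,\psi\psi^\top(S')\big].
\end{equation}
If $f$ is a polynomial of degree less than $k$, then $f$ and $f\phi_j$ are both linear in $\psi$. Evaluating the matrix \eqref{eq:matrix} on their coefficient vectors gives the $j$th coordinate of the expected DTD(0) update with emphasis $|f|$.

The matrix vanishes at $V=v$, but in general at no linear $V$. We therefore replace the values $V(S_i')$ by free variables $y_i$, require the empirical matrix to be small, and keep $y$ as close to a linear function as possible. The right side of \eqref{eq:matrix} lets us do this with one variable per transition. A pilot sample first screens out the few states with extreme features. Algorithm~\ref{alg} gives the details.

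\begin{algorithm}[ht]
\caption{MTD($k$)}\label{alg}
\textbf{Input}: $2n$ transitions, an integer $k\ge1$, $\zeta\in(0,1]$, $\delta\in(0,1/4)$\\
\textbf{Set}: $p=2k$,\quad $\omega=\zeta/15$,\quad $\tau=\delta\omega^p$,\quad $L=M/\tau$
\begin{algorithmic}[1]
\STATE Take the first states of $n$ transitions as a pilot sample, with average $\E_\circ$. Let $\Sigma=\E_\circ\psi\psi^\top$.
\STATE Let $G=\{s:\psi(s)\psi(s)^\top\preceq L\Sigma\}$,\quad $b=\one_G\,(\Sigma^+)^{1/2}\psi$,\quad $\tilde\phi=\one_G\,\phi$.
\STATE For the other transitions $(S_i,R_i,S_i')$, let $b_i=b(S_i)$, $b_i'=b(S_i')$ and
\[
\widehat W=I+\E_n\,b_i'b_i'^\top,\qquad
A(y)=\E_n\big[(R_i+\gamma y_i)\,b_ib_i^\top-y_i\,b_i'b_i'^\top\big].
\]
\STATE Find a feasible $(\hat\theta,\hat y)$ whose objective is within $\omega$ of the optimum of the convex program
\[
\min_{\theta\in\R^K,\ y\in[0,1]^n}\|y_i-\tilde\phi(S_i')^\top\theta\|_{n,p}
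\quad\text{subject to}\quad
\pm A(y)\preceq3\tau\widehat W,\quad \E_\circ(\phi^\top\theta)^p\le2^p/\delta .
\]
\STATE \textbf{return} $\widehat V=\tilde\phi^\top\hat\theta$ (or $0$ if no feasible point is found).
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\begin{assumption}\label{asp:data}
The learner observes independent copies of $(\phi(S),R,\phi(S'))$, where $S$ and $S'$ have the same law $d$ and $R\in[0,1-\gamma]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:data}, let $n\ge4M\tau^{-3}\log(8M/\delta)$, where $M=\binom{K+k}{k}$ and $\tau=\delta(\zeta/15)^{2k}$. With probability at least $1-4\delta$, MTD($k$) returns $\widehat V$ with
\begin{equation}\label{eq:main}
\|\widehat V-v\|_{2k}\le\kappa\,(\eps_{2k}+\zeta),\qquad
\kappa=3+2\sqrt{\frac{(2k-1)\gamma}{1-\gamma}} .
\end{equation}
The algorithm uses a number of real arithmetic operations that is polynomial in $n$.
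\end{theorem}

For fixed $k$, $\zeta$ and $\delta$, the sample size is $O(K^k\log(2K))$, whatever the number of states.

\begin{corollary}\label{cor:all}
On the same event, simultaneously for every emphasis function $f$,
\[
\|\widehat V-v\|_{[f]}\le\kappa\,B(f)^{1/(2k)}\,(\eps_{2k}+\zeta).
\]
\end{corollary}

\begin{proof}
The function $w=f^2/\E f^2$ is a probability density bounded by $B(f)$. By Jensen's inequality, $(\E[wh^2])^k\le\E[wh^{2k}]\le B(f)\|h\|_{2k}^{2k}$ for every $h$.
\end{proof}

\begin{remark}
An $m$-step segment with its discounted reward sum is a transition with discount $\gamma^m$. If independent segments with $\gamma^m\le1/(8k)$ are available, then $\kappa\le4$. Taking also $k=\lceil\log B\rceil$ for $B>1$ gives error at most $7(\eps_\infty+\zeta)$ under every emphasis of imbalance at most $B$. For fixed $\delta$, this uses $(2K/\zeta)^{O(k)}$ segments, which is quasi-polynomial.
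\end{remark}

The proof of Theorem~\ref{thm:main} rests on two lemmas. The first sharpens the H\"older bound above. In its application, $c$ and $a$ are the values of $\Delta$ before and after a transition, and $e$ is the misspecification.

\begin{lemma}\label{lem:point}
Let $p\ge2$ be even, let $a,c,e\in\R$, and let $m=\max(|a|,|c|)$. Then
\[
(a^{p-1}-\gamma c^{p-1})(a+e)\ \ge\ (1-\gamma)\big(a^p-|a|^{p-1}|e|\big)
+\gamma\tfrac{p-1}{p}(a^p-c^p)-\gamma\tfrac{p-1}{2}\,m^{p-2}e^2 .
\]
\end{lemma}

The middle term has mean zero by stationarity. The last term is quadratic in $e$, which is why $\kappa$ grows only as the square root of the horizon.

The second lemma shows that the true values are feasible. Let $\theta^\star$ attain $\eps_p$, and put
\[
\eta=v-\tilde\phi^\top\theta^\star,\qquad y_i^\star=v(S_i'),\qquad C=\E\,b(S)b(S)^\top,\qquad W=I+C,
\]
where the expectation is taken with the pilot sample fixed.

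\begin{lemma}\label{lem:event}
Under the conditions of Theorem~\ref{thm:main}, the following hold together with probability at least $1-4\delta$:
\begin{enumerate}[label=\roman*)]
\item $\E_\circ(\phi^\top\theta^\star)^p\le2^p/\delta$;
\item $\|\eta\|_p\le\eps_p+3\omega$ and $\|\eta(S_i')\|_{n,p}\le\eps_p+3\omega$;
\item $\pm(\E_nb_ib_i^\top-C)\preceq\tau W$, \ $\pm(\E_nb_i'b_i'^\top-C)\preceq\tau W$, \ and \ $\pm A(y^\star)\preceq2\tau W$.
\end{enumerate}
\end{lemma}

\section{Lower Bounds}

\subsection{The Constant}
MTD($k$) sees states only through their features. For such estimators, the joint dependence of $\kappa$ on $k$ and $\gamma$ is necessary when $k$ is at most the horizon.

\begin{proposition}\label{prop:constant}
Let $N=\lfloor1/(1-\gamma)\rfloor$, $1\le k\le N$ and $0<\eps\le(1-\gamma)/4$. There are two finite problems with $K=2$ and $\eps_\infty\le\eps$ with the following property. Any estimator based on the observations of Assumption~\ref{asp:data}, with any sample size, satisfies
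\[
\|\widehat V-v\|_{2k}\ge\big(\tfrac18\sqrt{kN}-\tfrac12\big)\,\eps
\]
with probability at least $1/2$ on one of them.
\end{proposition}

\subsection{The Exponent}
The obstacle to a smaller exponent is computational. We prove this in the statistical query model \citep{feldman}. The model covers methods that access the data through averages of adaptively chosen bounded functions, such as iterations of a bounded expected TD update with an adaptive emphasis.

\begin{definition}
A statistical query algorithm with sample parameter $n$ submits functions $F$ of $(\phi(S),R,\phi(S'))$ with values in $[0,1]$. If $\E F=q$, an oracle may answer with any number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q$. The algorithm may be adaptive and randomized, and may output any measurable function $\widehat V$ of the features.
\end{definition}

\begin{theorem}\label{thm:sq}
For every integer $k\ge1$ there are constants $B_k,C_k$ with the following property. Fix $B\ge B_k$, $\gamma\in[0,1)$ and $0<s<k+\frac12$. There is $\alpha>0$ such that, for all large $K$, there is a finite family of problems with $K$ features and
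\[
\eps_\infty\le C_k(1-\gamma)B^{-1/(2k)}
\]
that is hard in the following sense. For every statistical query algorithm with sample parameter $K^s$ and at most $\exp(K^\alpha)$ queries, some problem in the family and some valid oracle give
\[
\sup_{f:\,B(f)\le B}\|\widehat V-v\|_{[f]}>\frac{1-\gamma}{32}
\]
with probability $1-o(1)$ as $K\to\infty$.
\end{theorem}

Suppose that such an algorithm guarantees error at most $\Lambda\eps_\infty+(1-\gamma)/64$ under all emphases of imbalance at most $B$. Then $\Lambda\ge B^{1/(2k)}/(64C_k)$. For sample size $K^s$ with $k<s<k+\frac12$, Corollary~\ref{cor:all} and Theorem~\ref{thm:sq} therefore have the same exponent.

The case $k=1$ says that $\sqrt B$ cannot be improved in this model with sample parameter $K^s$, $s<3/2$. Since $k$ is arbitrary, no algorithm in the model with polynomially many queries and a polynomial sample parameter has a factor $\Lambda$ independent of $B$ and $K$. In contrast, exhaustive search solves the hard family with $O(B^2K)$ samples. Remark~\ref{rem:low} in the Appendix shows this, and gives the same threshold $K^{k+1/2}$ for low-degree tests.

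\section{Extendibility for Control}

Consider an MDP with finitely many actions, rewards in $[0,1-\gamma]$ with mean $r$, transition kernel $P$ and a fixed initial distribution. Write $J(\pi)$ for the expected discounted return and $J^\star$ for its optimum. The data are independent tuples $(S,A,R,S')$ with $(S,A)\sim\mu$, and the features are functions of $(s,a)$.

\begin{assumption}\label{asp:control}
For every measurable $V:\mathcal S\to[0,1]$, the function $r+\gamma PV$ is within $\eps$ of the span of the features in $L^{2k}(\mu)$. For every policy, possibly nonstationary, and every time $t$, the law of $(S_t,A_t)$ has density at most $B$ with respect to $\mu$.
\end{assumption}

With discount $0$ and each input serving as its own successor, MTD($k$) is a regression method with $\kappa=3$. Starting from $Q_0=0$, use it on a fresh batch to regress $R+\gamma\max_aQ_j(S',a)$ on $(S,A)$. Let $Q_{j+1}$ be the result, clipped to $[0,1]$.

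\begin{corollary}\label{cor:control}
Under Assumption~\ref{asp:control}, with $T$ batches of the size in Theorem~\ref{thm:main}, the greedy policy $\hat\pi$ of $Q_T$ satisfies, with probability at least $1-4T\delta$,
\[
J^\star-J(\hat\pi)\le\frac{6B^{1/(2k)}(\eps+\zeta)}{(1-\gamma)^2}+\frac{2\gamma^T}{1-\gamma}.
\]
\end{corollary}

\begin{proof}
We use the standard error propagation argument \citep{munos,cj}. Let $\mathcal T$ be the Bellman optimality operator. Clipping does not increase the error, so Theorem~\ref{thm:main} gives $\|Q_{j+1}-\mathcal TQ_j\|_{L^{2k}(\mu)}\le3(\eps+\zeta)$ for all $j<T$ with the stated probability.

Let $e_j$ be the supremum of $\|Q_j-Q^\star\|_{L^1(\nu)}$ over the laws $\nu$ in Assumption~\ref{asp:control}. We have $|\mathcal TQ_j-Q^\star|\le\gamma P\max_a|Q_j-Q^\star|$. Following $\nu$ by one transition and the maximizing action gives another such law. Hence $e_{j+1}\le3B^{1/(2k)}(\eps+\zeta)+\gamma e_j$, with $e_0\le1$.

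Finally, $J^\star-J(\hat\pi)=\sum_t\gamma^t\E_{\hat\pi}[\max_aQ^\star(S_t,a)-Q^\star(S_t,A_t)]$. Each expectation is at most $2e_T$ because $\hat\pi$ is greedy.
\end{proof}

The same argument with least squares gives $\sqrt B$ in place of $B^{1/(2k)}$. The algorithm never estimates which states the final policy will visit.

\section{Discussions on Scope}

MTD($k$) is polynomial for fixed $k$, but our sample bound contains the factor $\delta^{-3}\zeta^{-6k}$, which we have not optimized. We do not have an incremental version. The output is linear on $G$ and zero elsewhere.

The benchmark in Corollary~\ref{cor:all} is one linear fit in $L^{2k}$. It cannot be the best fit for each $f$ separately: if the features include a constant, that fit is exact whenever $f$ is supported on one state.

Theorem~\ref{thm:sq} is unconditional but concerns a restricted model of computation. MTD($k$) works with samples, and we do not claim to implement it in that model with the same parameter. For sample size $K^s$ with $k+\frac12\le s\le k+1$, our upper and lower exponents are $1/(2k)$ and $1/(2k+2)$. We leave this range open.

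\section{Related Work}

Emphatic TD \citep{smw} and DTD \citep{ma} train with one weighting of the states. Optimal approximation factors for linear policy evaluation were studied in $L^2$ by \citet{mpw}, and in $L^2$ and $L^\infty$ at infinite sample size by \citet{ajs}. Proposition~\ref{prop:constant} uses the latter's device of two problems that look the same through the features.

The benefit of higher norms for error propagation is due to \citet{munos}. The $L^p$ fitted value iteration of \citet{ms} draws many transitions from each sampled state to average out the noise. Theorem~\ref{thm:main} needs only one. The factor $\sqrt K$ for uniform error is studied by \citet{du} and \citet{lsw}, and \citet{maran} relate the uniform error of least squares to the Lebesgue constant.

The closest work is that of \citet{ack}. For regression over a finite class, they obtain error $O(\eps_\infty)$ under covariate shift with density ratio at most $B$, with $B$ appearing only in the statistical term. They also apply this to reinforcement learning. Our results address how much of that improvement can be obtained efficiently for linear classes.

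Several of our tools have precedents. Testing a candidate against functions built from differences of candidates, and the resulting factor $3$, go back to \citet{yatracos}. Test functions for Bellman residuals are used by \citet{uehara} and \citet{zw}. Accuracy under a specified class of reweightings is the subject of multicalibration \citep{kim}. Bounding a polynomial form by a spectral norm is tensor unfolding \citep{mr}. Our screening step uses the leave-one-out leverage argument of \citet{cohen}, and \citet{goel} filter outliers in polynomial features under covariate shift. Theorem~\ref{thm:sq} applies the hidden-direction method of \citet{dks} and the counting argument of \citet{feldman} to a distribution constructed here.

\section{Conclusions}

No reward-independent emphasis protects linear TD from a $\sqrt B$ amplification of misspecification. Testing all polynomial emphases of degree less than $k$ together reduces it to $B^{1/(2k)}$, in polynomial time for fixed $k$, from independent on-policy transitions with bounded rewards. Efficient statistical query algorithms cannot do better in the exponent at this sample size. An incremental algorithm with the same guarantee remains to be found.

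\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:fixed}}
Let the next state be uniform and independent of the current one. Let $U$ be the $m$th Kronecker power of the $4\times4$ matrix $\frac12\one\one^\top-I$. Then $U$ is symmetric, $U^2=I$, $U\one=\one$, $|\tr U|=\sqrt B$, and every entry of $U$ is $\pm B^{-1/2}$. Let the features be a basis of the $+1$ eigenspace, which has dimension $K=(B+\tr U)/2$.

Since $U\Pi=\Pi$ and $\tr\Pi=K$,
\[
\frac{B-\sqrt B}{2}\le K-\tr U=\tr\big(U(\Pi-I)\big)\le\frac1{\sqrt B}\sum_{i,j}|(\Pi-I)_{ij}| .
\]
So some row $i$ of $\Pi-I$ has $\ell_1$ norm at least $(\sqrt B-1)/2$. Let $\sigma$ be the sign vector of that row and put $v=\frac12\one+\eps\sigma$. The rewards $v-\gamma\E v$ lie within $2\eps$ of $(1-\gamma)/2$, and so in $[0,1-\gamma]$. Constants are in the span, so $\eps_\infty\le\eps$ and $\Pi v-v=\eps(\Pi-I)\sigma$. Take $f$ to be the indicator of state $i$. \qed

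\subsection{Proof of Lemma~\ref{lem:point}}
Let $w=a^{p-1}-c^{p-1}$ and $D=\int_c^a(x^{p-1}-c^{p-1})\,dx$. Direct evaluation gives $wa=D+\frac{p-1}{p}(a^p-c^p)$. The integrand has the sign of $a-c$, so $D\ge0$ and
\[
\frac{w^2}{2}=\int_c^a(x^{p-1}-c^{p-1})(p-1)x^{p-2}\,dx\le(p-1)m^{p-2}D .
\]
By the AM--GM inequality, $|we|\le D+\frac{p-1}{2}m^{p-2}e^2$. Hence
\[
w(a+e)\ge\tfrac{p-1}{p}(a^p-c^p)-\tfrac{p-1}{2}m^{p-2}e^2 .
\]
The claim follows from $a^{p-1}-\gamma c^{p-1}=(1-\gamma)a^{p-1}+\gamma w$. \qed

\subsection{Proof of Lemma~\ref{lem:event}}
The sample size condition reads $n\ge4L\tau^{-2}\log(8M/\delta)$. In particular $n\ge4L/\tau^2$.

\emph{Part i).} We have $\|\phi^\top\theta^\star\|_p\le1+\eps_p\le2$. By Markov's inequality, i) fails with probability at most $\delta$.

\emph{Part ii).} Add one independent state $S\sim d$ to the pilot sample, and let $H=n\Sigma+\psi(S)\psi(S)^\top$. The $n+1$ leverage scores $\psi^\top H^+\psi$ are exchangeable and sum to at most $M$. So the score $\ell$ of $S$ has mean at most $M/(n+1)$. Also $\psi(S)\psi(S)^\top\preceq\ell H$. If $\ell\le L/(n+L)$, rearranging this gives $\psi(S)\psi(S)^\top\preceq L\Sigma$, that is, $S\in G$. Therefore
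\[
\E\,d(G^c)\le\frac{M(n+L)}{(n+1)L}\le\frac{2M}{L}=2\tau .
\]
Outside an event of probability $\delta$, we thus have $d(G^c)\le2\tau/\delta=2\omega^p$. Fix a pilot sample satisfying this and i). Since $\eta=v\in[0,1]$ off $G$,
\[
\|\eta\|_p^p\le\eps_p^p+2\omega^p\le2 .
\]

The function $(\phi^\top\theta^\star)^k$ is linear in $\psi$. By the definition of $G$, on that set we have $(\phi^\top\theta^\star)^p\le L\,\E_\circ(\phi^\top\theta^\star)^p\le2^pL/\delta$. Hence $\eta^p\le4^pL/\delta$ everywhere, and
\[
\operatorname{Var}\big(\E_n\eta(S_i')^p\big)\le\frac{2\cdot4^pL}{\delta n}\le\frac{4^p\tau^2}{\delta}.
\]
By Chebyshev's inequality, $\E_n\eta(S'_i)^p$ exceeds its mean by more than $2^p\tau/\delta=(2\omega)^p$ with probability at most $\delta$. Since $2+2^p\le3^p$, part ii) follows.

\emph{Part iii).} We use the matrix Bernstein inequality \citep{tropp}. If $X_i$ are independent, centered, symmetric $M\times M$ matrices with $\|X_i\|\le\rho$ and $\|\sum_i\E X_i^2\|\le\sigma^2$, then
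\[
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2M\exp\Big(-\frac{t^2}{2\sigma^2+2\rho t/3}\Big).
\]
Fix the pilot sample, and let $z_i$ be either $W^{-1/2}b_i$ or $W^{-1/2}b_i'$. In both cases $|z_i|^2\le L$ and $\E z_iz_i^\top\preceq I$. Let $g_i\in[0,1]$ be a fixed function of the $i$th transition, and let $X_i$ be $g_iz_iz_i^\top$ minus its mean. We may take $\rho=2L$ and $\sigma^2=nL$. Thus $\|\E_nX_i\|\le\tau$ outside an event of probability $2M\exp(-n\tau^2/(4L))\le\delta/4$.

The two cases with $g_i=1$ give the first two claims. For the third, use $g_i=R_i+\gamma v(S_i')$ with $b_i$, and $g_i=v(S_i')$ with $b_i'$. By \eqref{eq:bellman} and stationarity, these two matrices have the same mean. Their difference gives $\pm A(y^\star)\preceq2\tau W$.

The failure probabilities sum to at most $4\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We work on the event of Lemma~\ref{lem:event} and write $\eps=\eps_p$.

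\emph{Step 1: comparison with the true values.}
Since $\tau<1/225$, part iii) gives $W\preceq\widehat W/(1-\tau)\preceq1.01\,\widehat W$. So $(\theta^\star,y^\star)$ is feasible, with objective at most $\eps+3\omega$. The objective at $(\hat\theta,\hat y)$ is therefore at most $\eps+4\omega$. Put
\[
u=\hat\theta-\theta^\star,\quad \Delta=\tilde\phi^\top u,\quad a_i=\Delta(S_i'),\quad c_i=\Delta(S_i),\quad
e_i=\hat y_i-\tilde\phi(S_i')^\top\hat\theta-\eta(S_i').
\]
Then $\hat y_i-y_i^\star=a_i+e_i$, and
\begin{equation}\label{eq:E}
E:=\|e\|_{n,p}\le2(\eps+4\omega)\le4 .
\end{equation}
Since $|\hat y_i-y_i^\star|\le1$, we also have $\|a\|_{n,p}\le5$.

\emph{Step 2: the emphasis $|\Delta|^{k-1}$.}
For $j\in\{k-1,k\}$, write $(\phi^\top u)^j=\beta_j^\top\psi$ and set $x_j=\Sigma^{1/2}\beta_j$. On $G$ the vector $\psi$ lies in the range of $\Sigma$, so $x_j^\top b=\one_G(\phi^\top u)^j$. In particular,
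\[
(x_k^\top b)(x_{k-1}^\top b)=\Delta^{p-1},\qquad (x_k^\top b)^2=\Delta^p .
\]
Both $\hat\theta$ and $\theta^\star$ satisfy the pilot constraint, so $\E_\circ(\phi^\top u)^p\le4^p/\delta$. Since $2j\le p$,
\[
x_j^\top\widehat Wx_j=\E_\circ(\phi^\top u)^{2j}+\E_n(x_j^\top b_i')^2\le\frac{4^p}{\delta}+5^p\le\Gamma:=\frac{2\cdot5^p}{\delta}.
\]
Both $y^\star$ and $\hat y$ are feasible, so the matrix
\[
A(y^\star)-A(\hat y)=\E_n\big[(a_i+e_i)(b_i'b_i'^\top-\gamma b_ib_i^\top)\big]
\]
lies between $-6\tau\widehat W$ and $6\tau\widehat W$. Evaluating it on $x_k$ and $x_{k-1}$ gives
\begin{equation}\label{eq:test}
\E_n\big[(a_i^{p-1}-\gamma c_i^{p-1})(a_i+e_i)\big]\le6\tau\Gamma .
\end{equation}

\emph{Step 3: the size of $\Delta$.}
Evaluate the first two claims of iii) on $x_k$. They show that the three numbers $\E_na_i^p$, $\E_nc_i^p$ and $\|\Delta\|_p^p$ differ pairwise by at most $3\tau\Gamma$. Let $X^p$ be the largest of them, with $X\ge0$. With $m_i=\max(|a_i|,|c_i|)$ we have $\E_nm_i^p\le2X^p$. H\"older's inequality gives
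\[
\E_n|a_i|^{p-1}|e_i|\le X^{p-1}E,\qquad \E_nm_i^{p-2}e_i^2\le2X^{p-2}E^2 .
\]
Averaging Lemma~\ref{lem:point} and using \eqref{eq:test}, we obtain
\[
(1-\gamma)(X^p-X^{p-1}E)-\gamma(p-1)X^{p-2}E^2\le9\tau\Gamma=18(5\omega)^p .
\]
Let $h=\sqrt{(p-1)\gamma/(1-\gamma)}$, so that $\kappa=3+2h$, and let $t=X-(1+h)E$. If $t>0$, then $X(X-E)-h^2E^2\ge(hE+t)^2-h^2E^2\ge t^2$ and $X\ge t$. Hence $(1-\gamma)t^p\le18(5\omega)^p$. Since $p\ge2$ and $(1-\gamma)^{-1/2}\le1+h\le\kappa/2$, in all cases
\[
t\le5\sqrt{18}\,\omega\,(1-\gamma)^{-1/2}\le11\kappa\omega .
\]
Finally, $\widehat V-v=\Delta-\eta$. By \eqref{eq:E} and ii),
\[
\|\widehat V-v\|_p\le X+\|\eta\|_p\le\big(2(1+h)+1\big)(\eps+4\omega)+11\kappa\omega=\kappa(\eps+\zeta).
\]

\emph{Step 4: computation.}
A linear function of $\phi$ that vanishes on the pilot sample also vanishes on $G$. So we may discard those directions and choose coordinates with $\E_\circ\phi\phi^\top=I$. The set of allowed $\theta$ then lies between the Euclidean balls of radii $2\delta^{-1/p}/\sqrt n$ and $2\delta^{-1/p}$, and $|\tilde\phi|\le\sqrt L$.

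By iii), moving each $y_i^\star$ by at most $\tau/4$ changes $A$ by a matrix between $-\frac\tau2(1+\tau)W$ and $\frac\tau2(1+\tau)W$. This preserves the matrix constraint, so the feasible $y$ contain a cube of side $\tau/4$. The objective and the constraints are convex, and subgradients and separating hyperplanes are computed by linear algebra. Since $K$, $M$, $L$ and $1/\tau$ are at most $n$, the ellipsoid method \citep{gls} finds the required point in a number of operations polynomial in $n$. \qed

\subsection{Proof of Proposition~\ref{prop:constant}}
Let $Z$ be the sum of $N$ independent uniform signs, one of which, chosen uniformly, is resampled at each step. This is a reversible Markov chain with steps of size at most $2$. If $Z_-$ and $Z_+$ are the previous and next values, then
\[
\E[Z_-\mid Z]=\E[Z_+\mid Z]=(1-1/N)Z .
\]
Both problems have state $(Z_-,Z)$, with transition kernel $P$, and features $(1,Z)$. Their value functions are
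\[
v_1=\frac{1+\eps Z}{2},\qquad v_2=\frac{1+\eps c\,(Z-Z_-)}{2},\qquad c=\frac{(1-\gamma)N+\gamma}{1+\gamma}\le1 .
\]
Both have $\eps_\infty\le\eps$. The mean rewards $r_i=v_i-\gamma Pv_i$ lie within $3\eps/2$ of $(1-\gamma)/2$. Given the state, let $R\in\{0,1-\gamma\}$ have mean $r_i$ and be independent of the next state. The choice of $c$ gives
\[
\E[r_1\mid Z]=\frac{1-\gamma}{2}+\frac\eps2\Big(1-\gamma+\frac\gamma N\Big)Z
=\frac{1-\gamma}{2}+\frac{\eps c(1+\gamma)}{2N}Z=\E[r_2\mid Z].
\]
Given $Z$, the variable $Z_+$ is independent of $(Z_-,R)$. So $(Z,R,Z_+)$ has the same law in both problems, and so does $\widehat V$. On one of them, the error is at least $\frac12\|v_1-v_2\|_{2k}\ge\frac\eps4(\|Z\|_{2k}-2)$ with probability at least $1/2$.

In the expansion of $\E Z^{2k}$, keep only the terms in which $k$ distinct signs each appear twice. This gives
\[
\E Z^{2k}\ge\binom Nk\frac{(2k)!}{2^k}\ge\Big(\frac{2kN}{e^2}\Big)^k\ge\Big(\frac{kN}{4}\Big)^k ,
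\]
and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}

\emph{Step 1: rare states that low moments do not detect.}
Let $\varphi$ be the standard normal density. Let $P_0,\dots,P_{2k}$ be the polynomials of degree at most $2k$ on $[-1,1]$ with $\int_{-1}^1t^iP_j(t)\,dt=\one\{i=j\}$ for $0\le i\le2k$, extended by zero. Put $\beta=1/(20\sum_j\sup|P_j|)$. Choose $T_0\ge4$ with $\int_{|t|>T_0}t^{2k}\varphi\le\beta$. Define $T$ by $(2T)^{2k}=\beta B$, and choose $B_k$ so that $T>T_0$ whenever $B\ge B_k$.

The function $U(t)=\one\{T\le|t|\le2T\}/(2TB)$ has integral $1/B$. Define
\begin{align*}
\mu(t)&=\varphi(t)\one\{|t|\le T_0\}+U(t)+\sum_jm_jP_j(t),
& m_j&=\int_{|t|>T_0}t^j\varphi-\int t^jU,\\
g(t)\mu(t)&=\frac{t}{2T}U(t)-\sum_jm_j'P_j(t),
& m_j'&=\frac1{2T}\int t^{j+1}U,
\end{align*}
with $g=0$ where $\mu=0$. We have $|m_j|\le2\beta$, and $\varphi>1/5$ on $[-1,1]$. So $\mu\ge1/10$ on that interval, and $\mu\ge0$ everywhere. By construction,
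\begin{equation}\label{eq:moments}
\int t^j\mu=\int t^j\varphi,\qquad\int t^jg\mu=0\qquad(0\le j\le2k).
\end{equation}
In particular, $\mu$ is a probability density.

For even $j$ we have $m_j'=0$ by symmetry. For odd $j$ we have $j+1\le2k$, so $|m_j'|\le\beta/(2T)$. Consequently $|g|\le1/(4T)\le1/16$ on the \emph{bulk} $|t|\le T_0$. On the \emph{tail} $T\le|t|\le2T$, which has probability $1/B$, we have $g(t)=t/(2T)$ and $\frac12\le|g|\le1$. Thus $|g(t)-t/(2T)|\le T_0/T$ wherever $\mu>0$.

\emph{Step 2: the problems.}
For a unit vector $u\in\R^{K-1}$, let $d_u$ be the law of $x\in\R^{K-1}$ whose component $u^\top x$ has density $\mu$ and whose orthogonal component is an independent standard normal vector. Successive states are independent draws from $d_u$, and $\phi(x)=(1,x)$. The reward is $(1-\gamma)(1+Y)/2$, where $Y\in\{\pm1\}$ has conditional mean $g(u^\top x)$ and is independent of the next state. Since $\int g\mu=0$,
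\[
v(x)=\frac12+\frac{1-\gamma}{2}\,g(u^\top x),\qquad
\eps_\infty\le\frac{(1-\gamma)T_0}{2T}=C_k(1-\gamma)B^{-1/(2k)},
\]
with $C_k=T_0\beta^{-1/(2k)}$.

Let $\E_0$ refer to the null law, under which $x$ and $x'$ are standard normal, $Y$ is a uniform sign, and all three are independent. Put $\ell_0=\mu/\varphi$ and $\ell_1=g\mu/\varphi$, which are bounded functions. The likelihood ratio of a transition in problem $u$ is
\[
\mathcal L_u=\big(\ell_0(u^\top x)+Y\ell_1(u^\top x)\big)\,\ell_0(u^\top x').
\]
For functions with normalized Hermite coefficients $\hat\ell_j$ and $\hat h_j$, and unit vectors $u,w$,
\begin{equation}\label{eq:hermite}
\E_0[\ell(u^\top x)h(w^\top x)]=\sum_j\hat\ell_j\hat h_j(u^\top w)^j .
\end{equation}
By \eqref{eq:moments}, the coefficients of $\ell_0-1$ and of $\ell_1$ vanish through degree $2k$. So $\E_0\mathcal L_u\mathcal L_w=(1+\rho_0+\rho_1)(1+\rho_0)$, where $|\rho_i|\le|u^\top w|^{2k+1}\int\ell_i^2\varphi$. Hence there is $\chi$, depending only on $k$ and $B$, such that for all unit $u,w$,
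\begin{equation}\label{eq:corr}
\big|\E_0(\mathcal L_u-1)(\mathcal L_w-1)\big|\le\chi\,|u^\top w|^{2k+1}.
\end{equation}

Choose $\alpha>0$ with $(2k+1)(\frac12-\alpha)>s$, and let $\nu=K^{\alpha-1/2}$. By Hoeffding's inequality, two independent normalized random sign vectors satisfy $|u^\top w|>\nu$ with probability at most $2\exp(-K^{2\alpha}/3)$ when $K\ge3$. A union bound gives a set $\mathcal U$ of $\lfloor\exp(K^{2\alpha}/8)\rfloor$ unit vectors whose pairwise inner products are at most $\nu$ in absolute value. This is our family. With $n=K^s$ and $K$ large, $\chi\nu^{2k+1}\le1/(4n)$.

\emph{Step 3: each query detects few problems.}
Let a query $F$ have mean $q_0$ and variance $\sigma^2$ under the null law, and mean $q_u$ in problem $u$. Say that $F$ \emph{detects} $u$ if $|q_u-q_0|>\sigma/\sqrt{2n}$. Suppose that it detects $m\ge1$ members of $\mathcal U$. Since $q_u-q_0=\E_0[(F-q_0)(\mathcal L_u-1)]$, we have $\sigma>0$. Sum this identity over the detected $u$ with the appropriate signs. The Cauchy--Schwarz inequality and \eqref{eq:corr} give
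\[
\frac{m^2}{2n}\le m\chi+m^2\chi\nu^{2k+1},\qquad\text{so}\qquad m\le4\chi n .
\]
If $u$ is not detected, then $z=|q_u-q_0|$ satisfies
\[
z^2\le\frac{q_0(1-q_0)}{2n}\le\frac{q_u(1-q_u)+z}{2n}\le\frac{\max\{q_u(1-q_u),z\}}{n}.
\]
So $q_0$ is a valid answer in problem $u$. Let the oracle answer $q_0$ whenever the query does not detect $u$, and $q_u$ otherwise.

\emph{Step 4: an accurate output detects its problem.}
Given $\widehat V$, put $h=(2\widehat V-1)/(1-\gamma)$ and $\bar h=\sgn(h)\one\{|h|>1/4\}$. Suppose that in problem $u$ the error of $\widehat V$ is at most $(1-\gamma)/32$ for all $f$ with $B(f)\le B$. Writing $g$ for $g(u^\top x)$, this means $\|h-g\|_{[f]}\le1/16$ for all these $f$.

Let $H=\{|h-g|>1/8\}$. If $d_u(H)\ge1/B$, then $f=\one_H$ gives a contradiction. Otherwise take $f=1$ on $H$ and constant elsewhere, with $\E f^2=1/B$. This gives $B\,d_u(H)/64\le1/256$, so $d_u(H)\le1/(4B)$.

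Outside $H$, we have $\bar h=0$ on the bulk and $\bar hg\ge1/2$ on the tail. Therefore
\[
\E_u[\bar hY]\ge\frac12\Big(\frac1B-d_u(H)\Big)-d_u(H)\ge\frac1{8B},
\qquad\text{while}\qquad\E_0[\bar hY]=0 .
\]
For large $K$, the query $(1+\bar hY)/2$ thus detects $u$.

\emph{Step 5: conclusion.}
Fix the algorithm's random seed and run it with the null answers $q_0$. This determines at most $\exp(K^\alpha)$ queries, an output, and the additional query of Step 4. If none of these queries detects $u$, then the run on problem $u$ is identical and its output is inaccurate. The fraction of $\mathcal U$ on which the algorithm succeeds is therefore at most
\[
\frac{4\chi n\,(\exp(K^\alpha)+1)}{|\mathcal U|}=o(1).
\]
Averaging over the seed proves the theorem. \qed

\begin{remark}\label{rem:low}
The family is statistically easy. For $w\in\mathcal U$, the statistic $Y\sgn(w^\top x)\one\{|w^\top x|\ge T\}$ has mean at least $1/(2B)$ in problem $w$. By \eqref{eq:hermite}, its mean is $o(1)$ in every other problem. By Hoeffding's inequality and a union bound, $O(B^2K)$ samples identify the problem with high probability.

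The family is also hard for low-degree tests, by a calculation as in \citet{brennan}. Let $u$ be a normalized random sign vector, and project the likelihood ratio of $n=K^s$ transitions, averaged over $u$, onto sums of functions of at most $D=\lfloor K^\alpha\rfloor$ transitions each. With $w$ an independent copy of $u$, the squared norm of the projection is
\[
\sum_{j=0}^D\binom nj\E_{u,w}\big[\E_0(\mathcal L_u-1)(\mathcal L_w-1)\big]^j
\le\sum_{j=0}^D\Big[n\chi\Big(\frac{(2k+1)D}{K-1}\Big)^{k+1/2}\Big]^j=1+o(1),
\]
by \eqref{eq:corr} and Khintchine's inequality. So the mean of any such test differs from its null mean by $o(1)$ null standard deviations.
\end{remark}

\end{document}
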